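# A Short Proof of the Safety Guarantee for Distributed Model Predictive Safety Certification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Learning-based controllers for networked systems rarely guarantee that state and input constraints are respected. The distributed model predictive safety certification (DMPSC) scheme of Muntwiler, Wabersich, Carron and Zeilinger supplies such a guarantee for coupled linear systems with bounded disturbances. We give a short, self-contained proof of their safety theorem in the setting of the original proof: an undirected connected neighborhood graph, a structured invariant tube with tightened constraints, and a structured terminal set. Writing the feasible set as the Minkowski sum of a nominal set and an error set reduces the argument to two independent steps of a few lines each. The result covers recursive feasibility under the online update of the local set sizes, as well as robust invariance and safety of the union of the feasible sets over all admissible sizes. A small example shows that invariance can fail if the sizes are held fixed.

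## 1. INTRODUCTION

Networks such as power systems and vehicle platoons must respect their constraints even when their local controllers are learned from data. Predictive safety certification achieves this by accepting a proposed input only together with a backup plan. Since the safety of the network then rests on a single theorem about the certification layer, it is useful to have a proof that can be checked in full without consulting other sources.

For coupled linear systems with bounded disturbances, this is Theorem 2 of Muntwiler et al. (2020). In their DMPSC scheme, each subsystem carries two numbers, which we call *levels*: the size of its local tube and the size of its local terminal set. Neighbors negotiate the tube levels, and both levels are updated at every time step. The theorem asserts that the feasible set of the certification problem is safe and robust positively invariant (RPI).

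*Contributions:* We prove this theorem directly from the design conditions on the tube and the terminal set, for undirected connected graphs as in the original proof. The feasible set is the sum of a nominal set, which depends only on the terminal levels, and an error set, which depends only on the tube levels. Recursive feasibility then needs only the terminal conditions, while constraint satisfaction needs only the tube and the graph. No auxiliary lemma or external result is used. We also make the dependence on the levels explicit and show by example that two stronger readings of the original wording are false.

*Related Work:* The closest argument, and the only other proof of this theorem that we know, is that of Muntwiler et al. (2020). It follows Theorem V.1 of Conte et al. (2013) and the centralized Theorem III.7 of Wabersich and Zeilinger (2018). It combines a lemma on the negotiation, proved with an auxiliary matrix, with Proposition 1 of Mayne et al. (2005) and a candidate solution for the complete problem. For the time-varying terminal constraint it relies on the properties of the sets constructed by Conte et al. (2016).

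Our simplification lies in the decomposition and in the removal of these dependencies; the underlying devices are known. Shifting a plan and appending a terminal step is classical (Mayne et al., 2000). The split into nominal state and error, with the resulting Minkowski sum, comes from centralized tube-based model predictive control (MPC), see Mayne et al. (2005). Our one-sentence treatment of the negotiation is the double count behind the matrix lemma of Muntwiler et al. (2020). Feasibility that does not depend on the disturbance also appears in indirect-feedback stochastic MPC (Hewing et al., 2020). The recent distributed safety filter of Ohnemus et al. (2026) is a different scheme, built on barrier functions and analyzed for exact models.

*Structure:* Section 2 fixes the system class and the notion of safety. Section 3 describes the scheme and ends with the theorem and its proof. Section 4 contains the examples, and Section 5 concludes.

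## 2. PROBLEM STATEMENT

### 2.1 Notation

Inequalities between vectors hold componentwise, $\mathbf 1$ is the vector of ones, and $\oplus$ is the Minkowski sum. For a network vector $x$, we write $x_i$ for the block of subsystem $i$ and $x_{\mathcal N}$ for the stack of the blocks with indices in $\mathcal N$. A superscript $+$ marks the next time step.

### 2.2 Distributed Linear Systems

Subsystems $i\in\mathcal M=\{1,\dots,M\}$ evolve according to $x_i^+=\sum_j A_{ij}x_j+B_iu_i+G_iw_i$. In stacked form,

$$x^+=Ax+Bu+Gw. \tag{1}$$

The state is measured, and the disturbance $w$ lies in a product $\mathcal W$ of local ellipsoids. We require $x\in\mathcal X$ and $u\in\mathcal U$, where $\mathcal X$ and $\mathcal U$ are compact polytopes containing the origin.

### 2.3 Communication

Let $\mathcal N_i=\{i\}\cup\{j: A_{ij}\neq0\}$ be the neighborhood of subsystem $i$, and let $d_i=|\mathcal N_i|-1$.

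**Assumption 2.1.** There are $M\ge2$ subsystems, and the neighborhood graph is connected and undirected, i.e., $j\in\mathcal N_i$ if and only if $i\in\mathcal N_j$.

In particular, $d_i\ge1$ for all $i$. Undirectedness enters the original proof through Lemma 1 of Muntwiler et al. (2020). Section 4 shows that it cannot simply be omitted.

### 2.4 Model Predictive Safety Certification

A set $\mathcal S$ is RPI under a control law if that law gives $x^+\in\mathcal S$ for all $x\in\mathcal S$ and $w\in\mathcal W$. Safety with respect to arbitrary proposed inputs $u_{\mathcal L}$ is defined as in Muntwiler et al. (2020).

**Definition 2.1.** Let $u_{\mathcal B}$ be a control law with values in $\mathcal U$. A set $\mathcal S\subseteq\mathcal X$ is a *safe set with backup law* $u_{\mathcal B}$ if, for all sequences of proposed inputs and disturbances, a trajectory of (1) under

$$
u_{\mathcal S}=\begin{cases}
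u_{\mathcal L}, & \text{if } u_{\mathcal L}\in\mathcal U \text{ and } \{Ax+Bu_{\mathcal L}\}\oplus G\mathcal W\subseteq\mathcal S,\\
u_{\mathcal B}(x,u_{\mathcal L},t), & \text{otherwise,}
\end{cases} \tag{2}
$$

never leaves $\mathcal S$ once it is in $\mathcal S$.

## 3. DISTRIBUTED MODEL PREDICTIVE SAFETY CERTIFICATION

Sections 3.1–3.4 restate the scheme of Muntwiler et al. (2020) in vector form. There, a stabilizing structured gain is assumed, and a tube and a terminal set are designed offline before the certification problem is posed. Assumptions 3.1 and 3.2 record the conditions that these designs impose.

### 3.1 Robust Distributed Backup Control Law

Let $K_\Omega$ be a gain whose $i$-th block row acts only on the states in $\mathcal N_i$, and let $A_\Omega=A+BK_\Omega$. For positive semidefinite matrices $P_{\mathcal N_i}$, define the vector $p(e)\in\mathbb R^M$ and the tube $\Omega$ by

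$$p_i(e)=e_{\mathcal N_i}^\top P_{\mathcal N_i}e_{\mathcal N_i},\qquad \Omega=\{e:\mathbf 1^\top p(e)\le1\}.$$

Let $\bar{\mathcal X}$ and $\bar{\mathcal U}$ be the polytopes defined by all local tightened state and input constraints.

**Assumption 3.1.** The tube and the tightened constraints satisfy

$$\bar{\mathcal X}\oplus\Omega\subseteq\mathcal X,\qquad \bar{\mathcal U}\oplus K_\Omega\Omega\subseteq\mathcal U,\qquad A_\Omega\Omega\oplus G\mathcal W\subseteq\Omega. \tag{3}$$

For nominal states, we write $z\to z'$ if $z\in\bar{\mathcal X}$ and $z'=Az+Bv$ for some $v\in\bar{\mathcal U}$.

### 3.2 Distributed Safety Certification Problem

Define $V(z)\in\mathbb R^M$ by $V_i(z)=z_i^\top P_{f,i}z_i$, with positive definite $P_{f,i}$, and fix a horizon $N\ge1$. Given the state $x$, a proposed input $u_{\mathcal L}$, terminal levels $\alpha\in\mathbb R^M$ and tube levels $\beta\in\mathbb R^M$, the DMPSC problem is

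$$
\begin{align}
\min_{z,v,\tilde u,\Delta\beta}\quad & \sum_{i\in\mathcal M}\|u_{\mathcal L,i}-\tilde u_i\| \tag{4a}\\
\text{s.t.}\quad & p(x-z(0))\le\beta+\Delta\beta, \tag{4b}\\
& \sum_{j\in\mathcal N_i\setminus\{i\}}\Delta\beta_j/d_j=0,\qquad i\in\mathcal M, \tag{4c}\\
& z(k+1)=Az(k)+Bv(k),\quad (z(k),v(k))\in\bar{\mathcal X}\times\bar{\mathcal U},\quad 0\le k<N, \tag{4d}\\
& V(z(N))\le\alpha, \tag{4e}\\
& \tilde u=v(0)+K_\Omega(x-z(0)). \tag{4f}
\end{align}
$$

This is problem (11) of Muntwiler et al. (2020) with the variable $\tilde\beta=\beta+\Delta\beta$ eliminated. Their constraint $\tilde\beta\ge0$ follows from (4b). The certified control law $\kappa$ applies the input $\tilde u$ of a minimizer. It therefore returns $u_{\mathcal L}$ whenever some feasible point has $\tilde u=u_{\mathcal L}$.

Constraints (4b) and (4c) involve the plan only through the error $x-z(0)$. Constraints (4d) and (4e) do not involve $x$ or $\Delta\beta$, and (4f) merely defines $\tilde u$. The set of states for which (4) is feasible is thus

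$$\mathcal X_N(\alpha,\beta)=\mathcal Z(\alpha)\oplus\mathcal E(\beta), \tag{5}$$

where

$$
\begin{aligned}
\mathcal Z(\alpha)&=\{z(0): \text{there is a chain } z(0)\to\dots\to z(N) \text{ with } V(z(N))\le\alpha\},\\
\mathcal E(\beta)&=\{e: p(e)\le\beta+\Delta\beta \text{ for some } \Delta\beta \text{ satisfying (4c)}\}.
\end{aligned}
$$

### 3.3 Negotiation

Through $\Delta\beta$, the subsystems redistribute their tube levels subject to the local equations (4c). Once the next state has been measured, the levels are reset by the rule of Conte et al. (2013),

$$\beta^+=p(x^+-z(1)). \tag{6}$$

### 3.4 Structured Terminal Constraint

The terminal design of Conte et al. (2016) provides the matrices $P_{f,i}$, a structured gain $K_f$, a number $\bar\alpha\ge0$ and relaxation terms $\gamma_i(z)=z_{\mathcal N_i}^\top\Gamma_{\mathcal N_i}z_{\mathcal N_i}$. Let $A_f=A+BK_f$ and $\mathcal X_f=\{z:\mathbf 1^\top V(z)\le\bar\alpha\}$.

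**Assumption 3.2.** Every $z\in\mathcal X_f$ satisfies

$$(z,K_fz)\in\bar{\mathcal X}\times\bar{\mathcal U},\qquad V(A_fz)\le V(z)+\gamma(z),\qquad \mathbf 1^\top\gamma(z)\le0. \tag{7}$$

The two inequalities are the relaxed decrease conditions of Jokić and Lazar (2009) that the design enforces, with the nonnegative stage cost dropped. The terminal levels are updated by

$$\alpha^+=\alpha+\gamma(z(N)). \tag{8}$$

Muntwiler et al. (2020) write this rule without a prediction index. We evaluate it at the predicted terminal state, the point to which the terminal constraint applies; see also Section 4.

### 3.5 Safety Guarantee

Levels are *admissible* if $\mathbf 1^\top\alpha\le\bar\alpha$ and $\mathbf 1^\top\beta\le1$, as the scheme requires at initialization. They *certify* $x$ if they are admissible and $x\in\mathcal X_N(\alpha,\beta)$. Let $\mathcal X_N$ be the set of states certified by some levels.

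The original statement suppresses the dependence of the feasible set on the levels. Part (i) below treats the feasible set as it moves with the levels, which is what the original proof addresses. Part (ii) gives the statement for one fixed set, as Definition 2.1 requires.

**Theorem 1** (Muntwiler et al., 2020, Theorem 2, with the levels made explicit). *Let Assumptions 2.1, 3.1 and 3.2 hold.*

*(i) Suppose that $(\alpha,\beta)$ certify $x$. Then $x\in\mathcal X$, and (4) has a minimizer for every $u_{\mathcal L}$. For every feasible point of (4) and every $w\in\mathcal W$, we have $\tilde u\in\mathcal U$, and $(\alpha^+,\beta^+)$ certify $x^+=Ax+B\tilde u+Gw$. Consequently, the closed loop formed by $\kappa$, (6) and (8) and started at $(x,\alpha,\beta)$ remains feasible and satisfies the state and input constraints at all times, whatever inputs are proposed.*

*(ii) Let $\kappa$ be evaluated at each $x\in\mathcal X_N$ with any levels that certify $x$. Then $\mathcal X_N$ is RPI under $\kappa$ and is a safe set with backup law $\kappa$.*

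**Proof.** Fix a feasible point of (4), and put $e=x-z(0)$.

*Feasibility.* Adding the rows of (4e) gives $z(N)\in\mathcal X_f$. The three conditions in (7), together with (4e) and (8), then yield

$$z(1)\to\dots\to z(N)\to A_fz(N),\qquad V(A_fz(N))\le\alpha^+,\qquad \mathbf 1^\top\alpha^+\le\bar\alpha.$$

The chain has $N$ arrows, so $z(1)\in\mathcal Z(\alpha^+)$. By (6), with zero negotiation, $x^+-z(1)\in\mathcal E(\beta^+)$. Hence $x^+\in\mathcal X_N(\alpha^+,\beta^+)$ by (5).

*Safety.* Adding the equations (4c) gives $\mathbf 1^\top\Delta\beta=0$, because $\Delta\beta_j/d_j$ occurs once for each of the $d_j$ other members of $\mathcal N_j$. Adding the rows of (4b) therefore gives $e\in\Omega$. The three inclusions in (3) then yield

$$x=z(0)+e\in\mathcal X,\qquad \tilde u=v(0)+K_\Omega e\in\mathcal U,\qquad x^+-z(1)=A_\Omega e+Gw\in\Omega.$$

By (6), the last of these says that $\mathbf 1^\top\beta^+\le1$. Thus $(\alpha^+,\beta^+)$ certify $x^+$.

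A minimizer exists because the feasible points form a compact set: the constraints are closed, (4d) and (4f) bound $z$, $v$ and $\tilde u$, and $\Delta\beta\ge-\beta$ has zero sum. Induction over time completes (i).

By (i), $\mathcal X_N$ is contained in $\mathcal X$ and is RPI under $\kappa$, and $\kappa$ takes values in $\mathcal U$. Set $u_{\mathcal B}=\kappa$ on $\mathcal X_N$ and $u_{\mathcal B}=0$ elsewhere. With $\mathcal S=\mathcal X_N$, the first branch of (2) stays in $\mathcal S$ by its own test and the second by invariance. This proves (ii). ∎

**Remark 3.1.** The feasibility step uses neither Assumption 2.1 nor Assumption 3.1, nor any bound on $\beta$ or $w$. A disturbance outside $\mathcal W$ may thus lead to violated state or input constraints, but it cannot make (4) infeasible. Neither step uses optimality, so a solver may stop at any feasible point.

**Remark 3.2.** The set $\mathcal X_N$ equals the feasible set of the centralized problem in which (4b), (4c) and (4e) are replaced by $x-z(0)\in\Omega$ and $z(N)\in\mathcal X_f$. The proof shows one inclusion. For the other, take $\alpha=V(z(N))$, $\beta=p(x-z(0))$ and $\Delta\beta=0$.

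This choice also provides certifying levels from a convex feasibility problem. They are needed at initialization, and after the first branch of (2) has applied an input not obtained from (4). As long as $\kappa$ is applied, the local updates (6) and (8) suffice.

## 4. NUMERICAL EXAMPLES

The following examples are not part of the proof. They show why Theorem 1 is stated as it is. Consider two scalar subsystems

$$x_1^+=\tfrac12x_2+u_1+w_1,\qquad x_2^+=\tfrac12x_1+u_2+w_2,$$

with $\mathcal X=\mathcal U=[-2,2]^2$ and $\mathcal W=[-\frac14,\frac14]^2$. Choose

$$K_\Omega=K_f=0,\quad p_i(e)=e_i^2,\quad V_i(z)=z_i^2,\quad \gamma(z)=V(Az)-V(z),\quad \bar\alpha=1,\quad N=2.$$

Then $\Omega$ and $\mathcal X_f$ are the unit disc, $\bar{\mathcal X}=[-1,1]^2$ and $\bar{\mathcal U}=\mathcal U$. All assumptions hold, since $\|A\|_2=\frac12$ and $\frac12+\frac{\sqrt2}{4}<1$.

Constraint (4c) forces $\Delta\beta=0$, and $z\to0\to0$ for every $z\in\bar{\mathcal X}$. For the levels $\alpha=(\frac12,\frac12)$ and $\beta=(\frac1{25},\frac{24}{25})$, formula (5) therefore gives

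$$\mathcal F:=\mathcal X_N(\alpha,\beta)=[-\tfrac65,\tfrac65]\times[-c,c],\qquad c=1+\tfrac{\sqrt{24}}5>1.97.$$

*The feasible set for fixed levels need not be invariant.* Let $x=0$ and $u_{\mathcal L}=(1,0)$. The plan $0\to(1,0)\to0$ has zero cost, so $\kappa=u_{\mathcal L}$. The disturbance $w=(\frac14,0)$ leads to $x^+=(\frac54,0)\notin\mathcal F$. Hence $\mathcal F$ is neither RPI under $\kappa$ nor a safe set with backup law $\kappa$.

*The law $\kappa$ need not coincide with the switching law (2).* Let $x=0$ and $u_{\mathcal L}=(0,1.6)\in\mathcal U$. All successors lie in $[-\frac14,\frac14]\times[1.35,1.85]\subseteq\mathcal F\subseteq\mathcal X_N$, so (2) accepts $u_{\mathcal L}$ for both $\mathcal S=\mathcal F$ and $\mathcal S=\mathcal X_N$. For any admissible levels, however, a feasible point has $-z(0)\in\Omega$ and $z(1)\in\bar{\mathcal X}$, so that

$$\tilde u_2=z_2(1)-\tfrac12z_1(0)\le1.5.$$

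The original description of $\kappa$ as a safety control law thus cannot mean the identity $\kappa=u_{\mathcal S}$. Theorem 1 shows that $\kappa$ is safe both on its own and as the backup law in (2).

*The update (8) cannot use the initial nominal state.* With the levels above and $x=(\frac65,0)$, every feasible point has $z_1(0)=1$ and $|z_2(0)|\le1$. Evaluating $\gamma$ at $z(0)$ would give $\alpha_1^+\le\frac12+\frac14-1<0$, and the next problem would be infeasible.

*The guarantee can fail on directed graphs.* Add a third subsystem $x_3^+=\frac12x_1+u_3+w_3$ with the same local constraints and design choices, and take $\mathcal W=[-\frac18,\frac18]^3$. Assumptions 3.1 and 3.2 still hold, since $\|A\|_2=\frac1{\sqrt2}$ and $\frac1{\sqrt2}+\frac{\sqrt3}8<1$. Now $\Delta\beta_3$ occurs in none of the equations (4c). For nonnegative levels, the zero plan is therefore feasible at every state $(0,0,s)$, so $\mathcal X_N\not\subseteq\mathcal X$.

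## 5. CONCLUSION

For an undirected connected network with a structured tube and terminal set, the DMPSC safety guarantee follows from the decomposition (5) and from adding up local constraints. The terminal conditions preserve feasibility, and the tube conditions together with the zero-sum negotiation give constraint satisfaction. The same two steps establish the guarantee along the updated levels and for the fixed set $\mathcal X_N$.
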